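# Mutual information for populations of neurons with lognormal activities: a cumulant series and a heavy-tail transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mutual information (MI) between $n$ presynaptic firing rates and $k$ linear neurons whose synaptic weights are independent, identically distributed and unknown to the observer. The rates are lognormal or normal with Kac–Murdock–Szegő correlations, all distributions are fixed, and $n\to\infty$. If the weights have finite moments and finite Fisher information, and $k$ grows at most polynomially, then MI equals $\frac12\sum_j\ln(1+R_jk/n^{j-1})$ up to a vanishing error. The sum is finite, and $R_j$ is explicit and proportional to the squared $j$th cumulant of the weights. For lognormal rates and lognormal weights of log-variance $\sigma^2$, we find a sharp transition on the scale $\ln k=\beta\ln^2n$. For $0<\beta<1/(8\sigma^2)$, MI is asymptotic to an explicit multiple of $\ln^3n$. For every larger value, $\beta>1/(8\sigma^2)$, it has order $\ln^4n/\ln\ln n$. Bounded weights with finite Fisher information never exceed order $\ln^3n$ on this scale.

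**Keywords:** mutual information, lognormal distribution, population coding, cumulants.

## I. Introduction

Firing rates and synaptic weights in the cortex are approximately lognormal [1], and it is natural to ask what this does for information transfer. Chwiłka and Karbowski [2] studied the question for one neuron, $Y=\sum_iw_if_i$, with the rates $f_i$ as signal and the weights $w_i$ as noise. They treated input and output as jointly lognormal and compared the resulting MI with a Gaussian formula.

Presynaptic cells, however, have many targets. How much do $k$ such neurons, each with its own weights, tell about their common input? A jointly Gaussian calculation says that they only average the noise, which gives $\frac12\ln(1+kR_1)$ for a constant $R_1$. But a large population also samples the shape of the output distribution, and that shape depends on the input.

Earlier results cover other regimes. For a smooth model with a fixed number $d$ of parameters, MI grows as $\frac d2\ln k$ [3,4], and for a finite stimulus set it saturates [5]. An unknown centered Gaussian weight matrix transmits only the norm of its input [6,7]. The case of one output is close to entropic and conditional central limit theorems [8,9]. Power sums of the coefficients are known to govern the non-Gaussian corrections to a weighted sum [10], and moment methods have been used to recover coefficients that are mixed with unknown random weights [11]. We know of no calculation of MI for non-Gaussian weights when $n$ and $k$ grow together.

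In this paper we make that calculation without replacing the output distribution by a normal or lognormal one. The $j$th power sum of the rates becomes visible at $k\sim n^{j-1}$, provided the $j$th cumulant of the weights is nonzero. This gives MI up to $o(1)$ for all polynomial $k$. With lognormal rates and weights, power sums of noninteger order become visible at a sharp superpolynomial threshold, where MI changes its order of magnitude.

## II. Preliminaries

### A. The network

The postsynaptic activities are

$$Y_a=\sum_{i=1}^nw_{ai}f_i,\qquad a=1,\dots,k.\tag{1}$$

Let $(z_i)$ be a stationary Gaussian sequence with mean $\mu_f$ and Kac–Murdock–Szegő covariance $\sigma_f^2\gamma^{|i-l|}$, where $\sigma_f>0$ and $|\gamma|<1$. As in [2], the rates are either *lognormal*, $f_i=e^{z_i}$, or *normal*, $f_i=z_i$. Here $\gamma$ need not be small.

The weights $w_{ai}$ are independent copies of a variable $w$ and are independent of $f$. We call them *regular* if all moments of $w$ are finite and its density $\rho_w$ is absolutely continuous with $\int(\rho_w')^2/\rho_w<\infty$. Lognormal and normal weights are regular. We write $\kappa_j$ for the cumulants of $w$ and put $\lambda_j=\kappa_j/\kappa_2^{j/2}$. For lognormal weights, $\sigma^2$ is the variance of $\ln w$.

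### B. Mutual information and notation

We measure $\mathrm{MI}(f,Y)=h(Y)-h(Y|f)$ in nats, where $h$ is differential entropy. Averages are written $\langle\cdot\rangle$, and averages at fixed $f$ are written $\langle\cdot\rangle_f$. Limits refer to $n\to\infty$ with $k=k(n)$ and all distributions fixed. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

### C. Power sums of the rates

Let $S_s=\sum_if_i^s$. Given $f$, the $Y_a$ are independent with $j$th cumulant $\kappa_jS_j$. The covariances of the $S_j/\sqrt n$ converge to

$$\Omega_{jl}=\sum_{r\in\mathbb Z}\mathrm{Cov}(f_0^j,f_r^l).\tag{2}$$

Let $\Delta_j$ be the determinant of $\Omega$ restricted to the indices $\{l\le j:\kappa_l\ne0\}$, with an empty determinant equal to 1. These determinants are positive (Appendix A). Define

$$R_j=\frac{\lambda_j^2}{j!\,\langle f^2\rangle^j}\,\frac{\Delta_j}{\Delta_{j-1}}.\tag{3}$$

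## III. Analytical results for MI in populations

### 1. Case of polynomial $k$, with regular weights

Let the rates be lognormal or normal and the weights regular. Let $M_j=k^{-1}\sum_aY_a^j$, and fix $d\ge1$. For every sequence $k(n)\ge1$,

$$\mathrm{MI}\big(f,(M_1,\dots,M_d)\big)=\frac12\sum_{j=1}^d\ln\Big(1+\frac{R_jk}{n^{j-1}}\Big)+o(1).\tag{4}$$

If $k=o(n^d)$, these moments capture all the information:

$$\boxed{\ \mathrm{MI}(f,Y)=\frac12\sum_{j=1}^d\ln\Big(1+\frac{R_jk}{n^{j-1}}\Big)+o(1).\ }\tag{5}$$

This is the first main result, proved in Appendices A–C. The population acts like a set of parallel Gaussian channels, and the $j$th opens at $k\approx n^{j-1}/R_j$. By Eq. (4) with $d+1$ in place of $d$, the condition $k=o(n^d)$ is necessary for Eq. (5) whenever $\kappa_{d+1}\ne0$.

For $k\sim n^p$ it follows that

$$\frac{\mathrm{MI}(f,Y)}{\ln n}\to\frac12\sum_{j:\,\kappa_j\ne0}\max(p-j+1,0).\tag{6}$$

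All lognormal cumulants are positive, so for lognormal weights the slope in $p$ increases at every positive integer. For normal weights the sum stops at $j=2$.

### 2. Case of superpolynomial $k$, with lognormal weights below the threshold

In cases 2–4 the rates are lognormal, and we assume

$$L=\ln n,\qquad K=\ln k,\qquad K/L\to\infty,\qquad K=O(L^2).\tag{7}$$

Let the weights be lognormal, and put $\beta_c=1/(8\sigma^2)$. If $\limsup K/L^2<\beta_c$, then

$$\mathrm{MI}(f,Y)=(1+o(1))F,\qquad F=\frac{Ku_*}2-\frac{Lu_*^2}4+\frac{\sigma^2u_*^3}6,\tag{8}$$

where $u_*=\big(L-\sqrt{L^2-4\sigma^2K}\big)/(2\sigma^2)$. For $K\ll L^2$ this gives $F\sim K^2/(4L)$, whatever the variances. For $K=\beta L^2$, the ratio $F/L^3$ is constant, and it stays bounded as $\beta\uparrow\beta_c$.

### 3. Case of lognormal weights above the threshold

If instead $\liminf K/L^2>\beta_c$, then for large $n$

$$\boxed{\ c\,\frac{L^4}{\ln L}\le\mathrm{MI}(f,Y)\le C\,\frac{L^4}{\ln L}.\ }\tag{9}$$

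Eqs. (8) and (9) are the second main result, proved in Appendices D and E. Across $\beta_c$, MI jumps by a factor of order $L/\ln L$.

The threshold has a simple meaning. The largest weight in the network is roughly $e^{\sigma\sqrt{2K}}$. At $K=\beta_cL^2$ it reaches $\sqrt n$, the size of the ordinary fluctuations of $Y_a$. Beyond this point a single synapse dominates the fluctuation of some neurons. The proof uses these outliers to estimate $S_s$ for a whole interval of real orders $s$.

### 4. Case of bounded weights

If the weights are regular and bounded, then throughout the range (7)

$$\mathrm{MI}(f,Y)\le(1+o(1))\frac{K^2}{4L}\tag{10}$$

(Appendix D). Non-Gaussian weights alone therefore do not produce the growth in Eq. (9).

## IV. Consequences for neuronal information transfer

### A. Explicit coefficients

For lognormal rates,

$$\Omega_{jl}=\langle f^j\rangle\langle f^l\rangle\sum_{r\in\mathbb Z}\big(e^{jl\sigma_f^2\gamma^{|r|}}-1\big).$$

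Suppose that $\gamma=0$ and that $\kappa_1,\dots,\kappa_j$ are nonzero. Then $\Delta_j$ is the Hankel determinant $\det(\langle f^{a+b}\rangle)_{0\le a,b\le j}$. Hence $\Delta_j/\Delta_{j-1}$ is the squared norm of the $j$th monic orthogonal polynomial of the rate distribution. These are the Stieltjes–Wigert polynomials for lognormal rates and the Hermite polynomials for normal rates.

Let $\langle f\rangle>0$ and $q=\langle f^2\rangle/\langle f\rangle^2$. For lognormal rates we may scale to $\mu_f=0$. Then $\langle f^{a+b}\rangle=q^{a^2/2}q^{ab}q^{b^2/2}$, and the Vandermonde formula gives $\Delta_j/\Delta_{j-1}=q^{j^2}\prod_{a=0}^{j-1}(q^j-q^a)$. For normal rates the ratio is $j!\,\mathrm{Var}(f)^j$. Therefore

$$R_j^{\rm ln}=\frac{\lambda_j^2}{j!}\,q^{2j(j-1)}\prod_{i=1}^j(1-q^{-i}),\qquad R_j^{\rm g}=\lambda_j^2(1-q^{-1})^j.\tag{11}$$

For normal rates and arbitrary $\gamma$,

$$R_1=\frac{\langle w\rangle^2\,\mathrm{Var}(f)}{\langle f^2\rangle\,\mathrm{Var}(w)}\,\frac{1+\gamma}{1-\gamma}.$$

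At $k=1$ and to first order in $\gamma$, this recovers Eq. (39) of [2].

### B. Comparison of lognormal and normal networks

Take $\gamma=0$, and compare a network with lognormal rates and weights to one with normal rates and weights of the same means and variances. Eqs. (5) and (11) give three regimes.

1. For $k\ll n$, the two values of MI differ by $o(1)$. In this limit the exact MI does not show the single-neuron surplus given by the jointly lognormal approximation of [2].
2. For $n\ll k\ll n^2$, the lognormal network gains $\frac12\ln[q^3(1+q)/2]+o(1)$. This gain comes entirely from the rates.
3. For $k\sim n^p$ with $p>2$, the gain grows in proportion to $\ln n$. This leading term comes entirely from the weights.

### C. Implications for cortical networks

The population mean carries only the first term of Eq. (5). Reading the second requires the variance of activity across neurons. With $q=2.5$ and $n=8000$, as in [2], the second term opens near $k=800$ for lognormal rates and near $k=22000$ for normal rates. The limiting gain in regime 2 is about 2.4 bits.

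These numbers only illustrate asymptotic formulas, since we have not bounded the errors at a given $n$. In particular, $d$ must stay fixed in Eq. (5). The lognormal $R_j$ grow like $e^{cj^2}$, so the infinite series diverges at fixed $n$.

## V. Conclusions

For regular weights and polynomial population sizes, MI is given up to $o(1)$ by the cumulants of the weights and the covariances of powers of the rates. For lognormal rates and weights, a second mechanism sets in at $\ln k=\ln^2n/(8\sigma^2)$. Both results give a precise form, at the level of populations, to the suggestion of [2] that heavy tails help information transfer. The critical window and the leading constant in Eq. (9) remain open.

## Appendix A: Entropies of power sums

Put $v=\kappa_2\langle f^2\rangle$ and $X_a=(Y_a-n\kappa_1\langle f\rangle)/\sqrt{nv}$. Let $\theta_j$ be the cumulants of $X_a$ given $f$, and let $V_j=(S_j-\langle S_j\rangle)/\sqrt n$. Then

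$$\theta_j-\langle\theta_j\rangle=\lambda_j\langle f^2\rangle^{-j/2}n^{(1-j)/2}V_j,\qquad\langle\theta_1\rangle=0,\qquad\langle\theta_2\rangle=1.\tag{A1}$$

Write $X_a=\theta_1+\sqrt{\theta_2}\,Z_a$. Given $f$, the $Z_a$ are independent copies of $Z=\sum_i\alpha_i\xi_i$, where $\alpha_i=f_i/\sqrt{S_2}$ and the $\xi_i$ are standardized weights. We use four facts.

- Each moment of $Z$ is bounded uniformly in $f$, by the Marcinkiewicz–Zygmund inequality. By Stam's inequality [12], the Fisher information of $Z$ is at most that of $\xi_1$. By Cauchy–Schwarz, its density therefore has uniformly bounded total variation and supremum.
- Call $f$ *spread* if $\max_i|\alpha_i|\le\delta:=n^{-1/4}$. This fails with probability smaller than any power of $1/n$. For lognormal rates, use the Gaussian tail bound on $\max_i|z_i|$. For normal rates, also use Gaussian concentration of $\sqrt{S_2}$.
- We have $\theta_2\to1$ in probability, with bounded moments. Moreover $\langle\ln\theta_2\rangle\to0$, because $n^{-1}\sum_i\ln(f_i^2/\langle f^2\rangle)\le\ln\theta_2\le\theta_2$ gives uniform integrability.
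- The covariance matrix of $z$ has eigenvalues at least $\sigma_0^2=\sigma_f^2(1-|\gamma|)/(1+|\gamma|)$. Thus $z=z^0+\sigma_0g$, where $z^0$ is Gaussian and $g$ is an independent standard normal vector.

**Lemma 1.** Let $U$ have a density of total variation at most $B$, and let $\langle U^2\rangle\le B$. Then $\psi(t)=\langle\exp(i\sum_{j=1}^dt_jU^j)\rangle$ satisfies $|\psi(t)|\le(1+c|t|^2)^{-\eta}$, where $c,\eta>0$ depend only on $d$ and $B$.

*Proof.* Van der Corput's estimate [13] states that $|\int_I\exp(i\sum_jt_jx^j)\,dx|\le C_d|t|^{-1/d}$ for intervals $I\subset[-1,1]$. Rescaling to $[-r,r]$ with $r\ge1$ and integrating by parts gives $|\psi(t)|\le Cr|t|^{-1/d}+B/r^2$. Hence $|\psi(t)|\le C|t|^{-2/(3d)}$. Outside a fixed ball this proves the claim and gives $|\psi|\le1/2$. Inside the ball, iterating $1-|\psi(2t)|^2\le4(1-|\psi(t)|^2)$ gives $|\psi(t)|^2\le1-c|t|^2$. ∎

For spread $f$, Lemma 1 with $d=1$ and concavity of $\ln(1+x)$ give $|\psi_Z(t)|\le(1+c\delta^2t^2)^{-\eta/\delta^2}$ for the characteristic function of $Z$. For large $n$ it follows that

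$$|\psi_Z(t)|\le\frac1{1+ct^2},\qquad\int_{|t|>\tau}|\psi_Z(t)|\,dt\le Ce^{-c\tau^2}\quad(1\le\tau\le n^{1/4}).\tag{A2}$$

We also use a standard convergence principle. Suppose random vectors converge in law to a Gaussian, have bounded second moments, and have characteristic functions dominated by one integrable function. Then the limit is nondegenerate and the densities converge uniformly. The entropies converge as well, since for uniformly bounded densities $|\rho\ln\rho|\le(C+|x|)\rho+Ce^{-|x|/2}$ controls the tails.

**Lemma 2.** (i) For $V=(V_1,\dots,V_d)$, the limit $\Omega^{(d)}$ of $\mathrm{Cov}(V)$ is positive definite, and $h(V)\to\frac12\ln\det(2\pi e\,\Omega^{(d)})$.

(ii) Let $k\to\infty$ and $A_j=k^{-1/2}\sum_a(Z_a^j-\langle Z^j\rangle_f)$ for $j\le d$. Then $h(A|f)\to\frac12\sum_{j\le d}\ln(2\pi e\,j!)$.

*Proof.* (i) The Breuer–Major theorem [14] gives the central limit theorem, with convergence of variances, for square-integrable functions of a stationary Gaussian sequence with summable correlations. It applies to each linear combination of the $V_j$.

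Given $z^0$, the terms $\sum_jt_jf_i^j$ are independent. Each is a polynomial in $e^{\sigma_0g_i}$ (lognormal rates) or $\sigma_0g_i$ (normal rates). Its nonconstant coefficients have norm at least $ce^{-d|z_i^0|}|t|$. Put $\bar z=n^{-1}\sum_i|z_i^0|$. Lemma 1 and convexity of $\ln(1+e^x)$ give, for $n\ge d/\eta$,

$$|\langle e^{it\cdot V}\rangle|\le\big\langle(1+ce^{-2d\bar z}|t|^2/n)^{-\eta n}\big\rangle\le C|t|^{-2d}\langle e^{2d^2\bar z}\rangle\le C|t|^{-2d}.$$

The last step is Jensen's inequality. The convergence principle now applies.

(ii) For every $f$, the characteristic function of $A$ is bounded by $(1+c|t|^2/k)^{-\eta k}$. Its density and second moments are thus uniformly bounded, and so is its entropy. Along any sequence of spread $f$, the moments of $Z$ tend to those of a standard normal variable $\zeta$. Lyapunov's theorem then gives a Gaussian limit for $A$ with covariances $\mathrm{Cov}(\zeta^j,\zeta^l)$. Passing to monic Hermite polynomials shows that this matrix has determinant $\prod_{j\le d}j!$. Apply the convergence principle and average over $f$. ∎

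## Appendix B: Sample cumulants, and proof of Eq. (4)

By passing to subsequences, we may assume that $k\to\infty$ or that $k$ is constant. Suppose first that $k\to\infty$.

Let $T_1,\dots,T_d$ be the cumulants of the empirical distribution of the $X_a$. They arise from its moments by a triangular polynomial bijection with Jacobian 1. Set

$$W_j=\sqrt{k/j!}\,(T_j-\langle\theta_j\rangle)=b_jV_j+N_j,$$

where, by Eq. (A1),

$$b_j=\lambda_j\Big(\frac{kn^{1-j}}{j!\,\langle f^2\rangle^j}\Big)^{1/2},\qquad N_j=\sqrt{k/j!}\,(T_j-\theta_j).$$

The vector $W$ is equivalent to $(M_1,\dots,M_d)$. Given $f$, the sample moments of $X$ are a triangular affine image of those of $Z$, with diagonal entries $\theta_2^{j/2}$. Lemma 2(ii) and $\langle\ln\theta_2\rangle\to0$ therefore give

$$h(W|f)=\tfrac d2\ln(2\pi e)+o(1).\tag{B1}$$

Expand the sample cumulants of $Z$ around its true moments. The error, multiplied by $\sqrt k$, is a linear function of $A$ plus a remainder that is $O(k^{-1/2})$ in $L^2$, uniformly in $f$. At the normal distribution, the linear term for the $j$th cumulant is the normalized sum of the $j$th Hermite polynomial. Indeed, the derivative of the cumulant generating function toward a point mass at $x$ is $e^{tx-t^2/2}-1$. The linear term has conditional mean zero. Since $f$ is spread with probability tending to 1 and $\theta_2\to1$ with bounded moments, we obtain

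$$\mathrm{Cov}(N)\to I,\qquad\mathrm{Cov}(V,N)\to0.\tag{B2}$$

The maximum entropy property of the Gaussian and Eq. (B1) give $\mathrm{MI}(f,W)\le\frac12\ln\det\mathrm{Cov}(W)+o(1)$.

For the reverse inequality, bound $h(V|W)$ by the Gaussian entropy of the residual of the linear regression of $V$ on $W$. With Lemma 2(i), this gives

$$\mathrm{MI}(f,W)\ge\mathrm{MI}(V,W)\ge\frac12\ln\frac{\det\mathrm{Cov}(V)\det\mathrm{Cov}(W)}{\det\Sigma_{VW}}+o(1),$$

where $\Sigma_{VW}$ is the joint covariance matrix. Subtracting $b_jV_j$ from $W_j$ preserves its determinant. Hence $\det\Sigma_{VW}\le\det\mathrm{Cov}(V)\det\mathrm{Cov}(N)$, and the two bounds agree by Eq. (B2).

Let $B=\mathrm{diag}(b_j)$. The $(j,l)$ entry of $\mathrm{Cov}(W)$ differs from that of $I+B\Omega^{(d)}B$ by $o\big((1+|b_j|)(1+|b_l|)\big)$. Also $I+B\Omega^{(d)}B\ge c(I+B^2)$. Consequently

$$\det\mathrm{Cov}(W)\sim\det(I+B\Omega^{(d)}B)=\sum_{E\subset\{1,\dots,d\}}\det\Omega_E\prod_{j\in E}b_j^2,\tag{B3}$$

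where $\Omega_E$ is the principal submatrix indexed by $E$.

Discard the indices with $\kappa_j=0$. Among the others, $b_l/b_j\to0$ for $l>j$. Along a further subsequence, $|b_j|\to\infty$ on an initial block, the next $b_j$ converges, and all later ones tend to zero. Only two sets $E$ can contribute at leading order: the block, and the block together with the next index. Thus Eq. (B3) is asymptotic to $\prod_j(1+b_j^2\Delta_j/\Delta_{j-1})$. This proves Eq. (4).

Now let $k$ be constant. The regression bound with $d=1$ gives $\mathrm{MI}(f,M_1)\ge\frac12\ln(1+kR_1)+o(1)$. The covariance matrix of $X$ has determinant $1+k\,\mathrm{Var}(\theta_1)\to1+kR_1$. By Eq. (A2) and the convergence principle, $h(X_a|f)\to\frac12\ln(2\pi e)$. Hence $\mathrm{MI}(f,Y)\le\frac12\ln(1+kR_1)+o(1)$, and Eq. (4) follows by data processing. ∎

## Appendix C: Sufficiency of moments, and proof of Eq. (5)

We approximate the output by a polynomial exponential family, in the spirit of Barron and Sheu [15]. Below, $D(\cdot\|\cdot)$ is relative entropy and $\phi$ is the standard normal density.

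**Lemma 3.** For every $p>0$ there is an integer $d'$ such that, for large $n$ and every spread $f$, the density $\rho$ of $Z$ satisfies $D(\rho\|\pi)\le n^{-p}$ for some density $\pi$ whose logarithm is a polynomial of degree at most $d'$.

*Proof.* Fix an even integer $m\ge2$. For $|t|\le\ln n$,

$$\ln\psi_Z(t)=-\frac{t^2}2+\sum_{j=3}^{m+2}\frac{\lambda_j(it)^j}{j!}\sum_l\alpha_l^j+O(\delta^{m+1}|t|^{m+3}),$$

and $|\sum_l\alpha_l^j|\le\delta^{j-2}$. Expand the exponential of the sum over $j$ to order $m$. Invert the Fourier transform, using Eq. (A2) for $|t|>\ln n$. This gives the Edgeworth estimate

$$\sup|\rho-\phi(1+Q)|\le C\delta^m.$$

Here $Q$ is a real polynomial whose degree is bounded in terms of $m$, whose coefficients are $O(\delta)$, and which satisfies $\int\phi Q=0$.

Let $\Lambda(u)=\sum_{r=1}^m(-1)^{r-1}u^r/r$. Since $m$ is even, $\Lambda$ is bounded above, and $|e^{\Lambda(u)}-1-u|\le C|u|^{m+1}$ for all real $u$. Let $\pi$ be the density proportional to $\phi e^{\Lambda(Q)}$. Its normalizing constant is $1+O(\delta^{m+1})$, and $\sup|\rho-\pi|\le C\delta^m$.

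Define $y_0=O(\sqrt{\ln n})$ by $\phi(y_0)=\delta^m$, and write $D(\rho\|\pi)=\int[\rho\ln(\rho/\pi)-\rho+\pi]$. On $|y|\le y_0$ we have $\pi\ge\delta^m/2$, so the integrand is at most $(\rho-\pi)^2/\pi\le C\delta^m$.

Outside this interval, $\pi$ has mass $O(\delta^m)$, and hence $\rho$ has mass $O(y_0\delta^m)$. There $\ln(\rho/\pi)\le C(1+|y|^{d'})$. Cauchy–Schwarz and the moment bounds give $D(\rho\|\pi)\le C(y_0\delta^m)^{1/2}$. Taking $m$ large proves the lemma. ∎

Apply Lemma 3 with $p=d+1$, enlarging $d'$ to at least $\max(d,2)$. If $f$ is not spread, use $\pi=\phi$, for which $D(\rho\|\pi)\le C$.

Transfer $\pi$ to the variable $Y_a$ and call the result $\pi_f$. Under $\pi_f^{\otimes k}$, the conditional law of $Y$ given $M=(M_1,\dots,M_{d'})$ does not depend on $f$. The chain rule for relative entropy therefore gives

$$0\le\mathrm{MI}(f,Y)-\mathrm{MI}(f,M)=\mathrm{MI}(f,Y\,|\,M)\le k\,\langle D(\rho\|\pi)\rangle=o(1).$$

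Now use Eq. (4) with $d'$. The terms with $j>d$ tend to zero because $k=o(n^d)$. ∎

## Appendix D: Coverings, and upper bounds in Eqs. (8)–(10)

From here on, assume Eq. (7), lognormal rates, and weights that are either lognormal or regular and bounded. Rescale so that $\mu_f=0$ and, for lognormal weights, $\langle\ln w\rangle=0$. Choose a constant $A$ such that

$$G=\{\max_i|z_i|\le A\sqrt L\}$$

has probability at least $1-n^{-2}$. For large $n$, every $f\in G$ is spread. Let $P_f$ be the law of $Y_1$ given $f$, and let $H^2=\int(\sqrt\rho-\sqrt{\rho'})^2$ be the squared Hellinger distance. We use the covering method of [16,17].

**Lemma 4.** If $G$ can be split into $\mathcal N$ cells within which $H^2(P_f,P_{f'})\le1/(kn)$, then $\mathrm{MI}(f,Y)\le\ln\mathcal N+O(1)$.

*Proof.* Partition $G^c$ by a grid of mesh $1/(kn^3)$ in $z$. The laws of $we^{z_i}$ and $we^{z_i'}$ differ in total variation by at most $C|z_i-z_i'|$, so these cells satisfy the same Hellinger bound. With $\epsilon=\Pr(G^c)$, the cell label has entropy at most

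$$\ln2+\ln\mathcal N+C\epsilon n\big(K+\ln(1/\epsilon)\big)=\ln\mathcal N+O(1).$$

In each cell choose one law $P_{f'}$, and mix it with a standard Cauchy law of weight $1/(kn)$ to obtain $Q$. Then $H^2(P_f,Q)\le C/(kn)$ throughout the cell.

If $Y_1=y$, some summand has absolute value at least $|y|/n$. Since $\rho_w(x)\le C\min(1,x^{-2})$, the density of $P_f$ is at most $Cn^2\sum_i(f_i+f_i^{-1})/(1+y^2)$. Thus $\langle\ln\sup dP_f/dQ\rangle=O(K)$.

The inequality $D(P\|Q)\le(2+\ln\sup dP/dQ)H^2(P,Q)$ [18] now bounds MI conditional on the label by $k\langle D(P_f\|Q)\rangle=O(K/n)$. Adding the entropy of the label proves the lemma. ∎

Put $t_0=n^{-1/2}e^{2A\sqrt L}$. For $f\in G$ and large $n$, the product of $t_0$ and the conditional standard deviation of $Y_1$ is at least $2L^3$.

### 1. Upper bounds in Eqs. (8) and (10)

*Truncation.* For Eq. (8), choose $0<b<1/2$ with $b^2/(2\sigma^2)>\limsup K/L^2$. Let $\tilde w$ be $w$ conditioned on $w\le n^b$. Replacing $w$ by $\tilde w$ changes $P_f$ in total variation by at most $ne^{-b^2L^2/(2\sigma^2)}=o(1/(kn))$. For Eq. (10), take $\tilde w=w$ and $b=1/4$.

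The variance of $\tilde w$ tends to $\kappa_2$, and its density has uniformly bounded variation. So Eq. (A2) and the bound involving $t_0$ remain valid.

The function $\ln\langle e^{u\tilde w}\rangle$ is analytic and bounded for $|u|\le n^{-b}/2$. The cumulants of $\tilde w$ therefore satisfy $|\tilde\kappa_j|/j!\le C(2n^b)^j$. Let $\varepsilon=k^{-1/2}n^{-1}$ and $J=\lceil A_1K/L\rceil$. For a large constant $A_1$,

$$\sum_{j>J}|\tilde\kappa_j|S_jt_0^j/j!\le\varepsilon\qquad(f\in G).$$

Form cells by dividing the range of each $\tilde\kappa_jS_jt_0^j$, $j\le J$, into intervals of length $\varepsilon$.

*Diameter of a cell.* Take $f,f'$ in one cell. Center and scale both truncated outputs by the mean and standard deviation of the first. Let $\Psi_1,\Psi_2$ be their cumulant generating functions and $\rho_1,\rho_2$ their densities. For complex $|\zeta|\le2L^3$,

$$|\Psi_1(\zeta)-\Psi_2(\zeta)|\le C\varepsilon,\qquad\Psi_1(\zeta)=\zeta^2/2+o(1).$$

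The first estimate follows from the construction. The second holds because the centered summands are bounded by $n^{-c}$ and their variances add to 1.

By Eq. (A2), for $l=1,2$,

$$\rho_l(y)=\frac1{2\pi i}\int_{-iL^3}^{iL^3}e^{\Psi_l(\zeta)-\zeta y}\,d\zeta+O(e^{-cL^6}).$$

For $|y|\le L^2$, move the segment to $\mathrm{Re}\,\zeta=y$. The horizontal sides contribute $O(e^{-cL^6})$. On the new segment $\zeta=y+it$, the first integrand is $e^{-y^2/2-t^2/2+o(1)}$. Hence $\rho_1(y)\sim\phi(y)$ and $|\rho_1(y)-\rho_2(y)|\le C\varepsilon\phi(y)$, uniformly.

Chernoff's bound gives both laws mass $O(e^{-L^4/2})$ outside this interval. Thus their squared Hellinger distance is $O(\varepsilon^2)=o(1/(kn))$, and Lemma 4 applies.

*Number of cells.* Good's formula [19] states that, for independent copies $U_a$ of $U$ and $\omega=e^{2\pi i/j}$,

$$\kappa_j(U)=\frac1j\Big\langle\Big(\sum_{a=1}^j\omega^aU_a\Big)^j\Big\rangle.\tag{D1}$$

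In particular $|\tilde\kappa_j|\le j^j\langle|\tilde w|^j\rangle$. For lognormal weights and $0\le u\le j$, we have $\langle\tilde w^j\rangle\le2e^{\sigma^2u^2/2}n^{b(j-u)}$. Define

$$\mathcal E(u)=\tfrac12(K-uL+\sigma^2u^2).$$

Its smaller root is $u_*\in[K/L,2K/L]$, and $F=\int_0^{u_*}\mathcal E(u)\,du\ge K^2/(4L)$.

Take $u=\min(j,u_*)$ and use $S_j\le ne^{Aj\sqrt L}$. The logarithm of the number of intervals for index $j$ is at most $\mathcal E(\min(j,u_*))+O(L+j\sqrt L)$. Summing over $j\le J$ gives

$$\ln\mathcal N\le F+O(K+K^2L^{-3/2})=(1+o(1))F.$$

For bounded weights, $\langle|w|^j\rangle\le C^j$. The same count, with main term $\frac12\max(K-jL,0)$, proves Eq. (10). ∎

### 2. Upper bound in Eq. (9)

For real $|t|\le t_0$, the function $z\mapsto\langle\exp(ite^zw)\rangle$ has the entire extension

$$\Phi_t(z)=\frac1{\sqrt{2\pi\sigma^2}}\int e^{ite^y}e^{-(y-z)^2/(2\sigma^2)}\,dy.$$

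Expand $e^{ite^y}$ with a remainder of order $m=\lceil L^{3/4}\rceil$. For complex $|z|\le L^{3/4}$,

$$|\Phi_t(z)-1|\le\sum_{j=1}^{m-1}t_0^je^{j|z|+\sigma^2j^2/2}+t_0^me^{m|z|+\sigma^2m^2/2+|z|^2/(2\sigma^2)}=o(1).$$

Hence $\ln\Phi_t$ is analytic on this disc, and its $j$th Taylor coefficient has modulus at most $L^{-3j/4}$.

Let $J=\lceil A_2K/\ln L\rceil$ with $A_2$ large. On $G$, truncating the Taylor series in $\sum_i\ln\Phi_t(z_i)$ at degree $J$ causes an error of at most $2n(AL^{-1/4})^J\le k^{-5}$. Form cells by fixing each $\sum_iz_i^j$, $j\le J$, to within $k^{-5}$. Then

$$\ln\mathcal N\le CJ(K+J\ln L)\le CL^4/\ln L.$$

Within a cell, the characteristic functions of $Y_1$ differ by $O(k^{-5})$ for $|t|\le t_0$. By Eq. (A2), the integrals of their moduli over $|t|>t_0$ are $O(e^{-cL^6})$. The densities thus differ by $O(k^{-5})$ uniformly. By Markov's inequality, both have mass at most $n^2/k^2$ outside $[0,k^2]$. So $H^2\le Ck^{-3}+2n^2/k^2\le1/(kn)$, and Lemma 4 applies. ∎

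## Appendix E: Cumulants of real order, and lower bounds in Eqs. (8) and (9)

The weights are now lognormal. Thorin proved that they are infinitely divisible [20], so

$$\ln\langle e^{-tw}\rangle=-\int_0^\infty(1-e^{-tx})\,\nu(dx)$$

for a positive measure $\nu$. The numbers $\kappa_s=\int x^s\nu(dx)$ extend the cumulants to real $s\ge1$. They satisfy

$$ce^{\sigma^2s^2/2}\le\kappa_s\le Ce^{\sigma^2s^2/2}.\tag{E1}$$

To see this, let $m_j=e^{\sigma^2j^2/2}$. Positivity and the recurrence $m_j=\sum_{i=1}^j\binom{j-1}{i-1}\kappa_im_{j-i}$ give

$$0\le1-\kappa_j/m_j\le\sum_{i=1}^{j-1}\binom jie^{-\sigma^2i(j-i)}\to0\qquad(j\to\infty).$$

This proves Eq. (E1) for integers. Convexity of $\ln\kappa_s$ extends both bounds to real $s$.

The next lemma converts accurate estimates of power sums into information.

**Lemma 5.** Let $1\le N\le L^2$ and $m\in\{1,N\}$. Let $s_j=s_0+j/m$ for $j\le N$, where $s_0=O(L)$ is a nonnegative integer. Suppose that, with probability tending to 1, functions of $Y$ estimate all the $S_{s_j}$ to within $\delta_j$. Then

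$$\mathrm{MI}(f,Y)\ge(1-o(1))\Big[\sum_{j=1}^N\ln\frac1{\delta_j}-CNs_N\sqrt L-CN^2\ln L\Big]-\ln2.$$

*Proof.* Condition on $z^0$ and on all $z_i$ with $i>N$. Then $z_1,\dots,z_N$ are independent with uniformly bounded densities. With overall probability $1-O(1/L)$, the event $G$ holds and their pairwise distances exceed $L^{-5}$. On this event, the map $(z_1,\dots,z_N)\mapsto(S_{s_1},\dots,S_{s_N})$ has absolute Jacobian

$$\prod_js_j\prod_ie^{s_1z_i}\prod_{i<l}|e^{z_i/m}-e^{z_l/m}|\ge e^{-CNs_N\sqrt L-CN^2\ln L}.$$

The map is polynomial in the variables $e^{z_i/m}$. By Bézout's theorem, a point has at most $(ms_N)^N=e^{O(N\ln L)}$ nondegenerate preimages. By change of variables, the probability that this event holds and the power sums lie in any prescribed box of half-sides $\delta_j$ is at most

$$Q=e^{CNs_N\sqrt L+CN^2\ln L}\prod_j\delta_j.$$

Intersect this event with the success of the estimates. The intersection has probability $1-o(1)$ under the joint law of $(f,Y)$, and at most $Q$ under the product of the marginals. Data processing gives $\mathrm{MI}\ge(1-o(1))\ln(1/Q)-\ln2$. ∎

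Below we fix $f$ in $G\cap\{|\theta_1|\le L,\ \theta_2\le2\}$. This set has probability tending to 1, and all estimates are uniform on it.

### 1. Lower bound in Eq. (8)

For independent centered variables and $p\ge2$, Rosenthal's inequality [21] states that

$$\Big\langle\Big|\sum_iU_i\Big|^p\Big\rangle\le(Cp)^p\Big[\Big(\sum_i\langle U_i^2\rangle\Big)^{p/2}+\sum_i\langle|U_i|^p\rangle\Big].$$

Let $N=\lfloor u_*\rfloor$. For $j\le N$ we have $2\sigma^2j\le L$, and so

$$\langle X_1^{2j}\rangle_f\le e^{O(j\sqrt L)}\big(1+n^{1-j}e^{2\sigma^2j^2}\big)\le e^{O(L+j\sqrt L)}.$$

Split the neurons into $\lfloor k/j\rfloor$ blocks of size $j$, and average the statistic in Eq. (D1) over the blocks. Its real part is an unbiased estimate of $\theta_j$, with variance at most $k^{-1}e^{O(L+j\sqrt L)}$.

By Chebyshev's inequality and Eqs. (A1) and (E1), this determines $S_j$ to within

$$\delta_j=\exp\big[-\mathcal E(j)+O(L+j\sqrt L)\big],$$

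except with probability $n^{-2}$. Lemma 5 with $s_j=j$ gives $\mathrm{MI}\ge(1-o(1))\big[F-O(K+K^2L^{-3/2})\big]$, as required. ∎

### 2. Lower bound in Eq. (9)

Fix a small $\varepsilon\in(0,1/8)$. Let $r=\lceil(\beta_c/\varepsilon+\sigma^{-2})L\rceil$, and put

$$\bar Y_a=Y_a-n\kappa_1\langle f\rangle,\qquad\ell(t)=\langle e^{-t\bar Y_1}\rangle_f.$$

Under the tilted law $e^{-t\bar Y_1}dP_f/\ell(t)$, the $r$th cumulant of $t\bar Y_1$ is

$$B(t)=\sum_i\int(tf_ix)^re^{-tf_ix}\,\nu(dx)\ge0.$$

Integrating in $t$ gives, for $1\le s<r$,

$$\int_0^\infty t^{-s-1}B(t)\,dt=\Gamma(r-s)\,\kappa_sS_s.\tag{E2}$$

*Restricting the integral.* Define

$$s'=\frac{(\frac12+\varepsilon)L}{\sigma^2},\qquad s_0=\Big\lfloor\frac{(\frac12+2\varepsilon)L}{\sigma^2}\Big\rfloor,\qquad s''=\frac{(\frac12+3\varepsilon)L}{\sigma^2}.$$

Let $t_+=e^{-\sigma^2s'}=n^{-1/2-\varepsilon}$ and $t_-=e^{-\sigma^2s''}$, and take $s\in[s_0,s_0+1]$. The part of Eq. (E2) with $t>t_+$ is at most $t_+^{s'-s}\Gamma(r-s')\kappa_{s'}S_{s'}$. By Eq. (E1),

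$$t_+^{s'-s}\kappa_{s'}/\kappa_s\le Ce^{-\sigma^2(s-s')^2/2}.$$

The factors $\Gamma(r-s')$ and $S_{s'}$ are $e^{o(L^2)}$, and $\Gamma(r-s)\ge1$. The part with $t<t_-$ is bounded in the same way, using $s''$. Hence

$$S_s=\frac1{\Gamma(r-s)\kappa_s}\int_{t_-}^{t_+}t^{-s-1}B(t)\,dt+O\big(e^{-\varepsilon^2L^2/(3\sigma^2)}\big).\tag{E3}$$

On the remaining range of $t$,

$$t^{-s}/\kappa_s\le Ce^{\sigma^2(s'')^2/2}=Ce^{\beta_c(1+6\varepsilon)^2L^2}.\tag{E4}$$

*A statistic with small variance.* Eq. (D1), applied to the tilted law with $\omega=e^{2\pi i/r}$, gives $B(t)=\langle U_t\rangle_f/\ell(t)^r$, where

$$U_t=\frac1r\Big(t\sum_{a=1}^r\omega^a\bar Y_a\Big)^re^{-t\sum_{a=1}^r\bar Y_a}.$$

Jensen's inequality and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $|\ln\ell(t)|\le C(tL\sqrt n+t^2n)$. For $t\le t_+$, both $\ell(t)$ and $\ell(2t)$ are therefore $1+o(1/r)$. Consequently

$$\langle|U_t|^2\rangle_f\le Cr^{2r}\big\langle|t\bar Y_1|^{2r}e^{-2t\bar Y_1}\big\rangle_f.$$

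Split the last average at $\pm y_0$, where $y_0=n^{1/2+\varepsilon/2}$.

- On $|\bar Y_1|\le y_0$, the integrand is at most $Cn^{-\varepsilon r}\le Ce^{-\beta_cL^2}$.
- On $\bar Y_1<-y_0$, it is at most $(2r)!\,e^{-3t\bar Y_1}$. Since $\ell(n^{-1/2})\le e^{CL}$, this region contributes at most $e^{-cn^{\varepsilon/2}}$.
- On $\bar Y_1>y_0$, it is at most $r^{2r}$.

For the probability of the last region, truncate the summands $w_{1i}f_i$ at $\sqrt n$. The Gaussian tail bound and Bernstein's inequality give

$$\Pr(\bar Y_1>y_0\,|\,f)\le ne^{-(L/2-A\sqrt L)^2/(2\sigma^2)}+e^{-cn^{\varepsilon/2}}.$$

Since $r\ln r=o(L^2)$, the three regions together yield

$$\langle|U_t|^2\rangle_f\le e^{-\beta_cL^2+o(L^2)}.\tag{E5}$$

*Estimating the power sums.* Let $\hat U_t$ be the average of $\mathrm{Re}\,U_t$ over $\lfloor k/r\rfloor$ disjoint blocks of neurons. Let $\hat\ell(t)$ be the sample mean of $e^{-t\bar Y_a}$, clipped to $[1-1/r,1+1/r]$. Put $\hat B(t)=\hat U_t/\hat\ell(t)^r$.

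On the clipping interval, $x^{-r}$ is bounded and has Lipschitz constant $O(r)$. Also $\langle|\hat\ell-\ell|\rangle_f\le Ck^{-1/2}$. Eq. (E5) bounds both the variance of $U_t$ and its squared mean. Hence

$$\langle|\hat B(t)-B(t)|\rangle_f\le e^{-K/2-\beta_cL^2/2+o(L^2)}.$$

Substitute $\hat B$ for $B$ in the integral in Eq. (E3). Since $\int_{t_-}^{t_+}dt/t=2\varepsilon L$, Eq. (E4) shows that the resulting change, maximized over $s\in[s_0,s_0+1]$, has expectation at most

$$\exp\Big[-\tfrac12(K-\beta_cL^2)+\beta_c(12\varepsilon+36\varepsilon^2)L^2+o(L^2)\Big].$$

Because $\liminf K/L^2>\beta_c$, the exponent is at most $-cL^2$ for small enough $\varepsilon$. By Markov's inequality, there is $c_1>0$ such that all these $S_s$ are estimated to within $e^{-c_1L^2}$ with probability tending to 1.

Finally, apply Lemma 5 with $m=N=\lfloor c_2L^2/\ln L\rfloor$. For a small constant $c_2>0$,

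$$\mathrm{MI}(f,Y)\ge(1-o(1))\,N\big(c_1L^2-CL^{3/2}-Cc_2L^2\big)-\ln2\ge c\,\frac{L^4}{\ln L}.\qquad∎$$
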